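# Exactly when randomised exploration works: a doubling condition for linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case frequentist regret of Gaussian Thompson sampling as a function of the action set. Let $\Lambda(b)$ be the largest factor by which the rise of the support function over a line segment can grow when the segment is dilated by $b$. In dimension $d$, over all Gaussian priors that cover the true parameter, the regret is of order $\Lambda(\sqrt d)\sqrt n$, up to logarithms, whenever $\Lambda$ is finite. Thompson sampling therefore has the optimal dimension dependence on a family of action sets, closed under linear maps, if and only if $\Lambda(b)=O(b^2)$. The upper bound allows adversarially changing action sets. Among $\ell_q$-balls with $1<q<\infty$, the condition holds exactly when $q\ge2$. For $q<2$ the regret is $d^{q/(2q-2)}\sqrt n$, and the best posterior inflation lowers it only to $d^{1/2+1/q}\sqrt n$.

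## 1 Introduction

Thompson sampling draws a parameter from a Gaussian posterior and plays the best action for that draw. In $d$-dimensional linear bandits its Bayesian regret is $\widetilde O(d\sqrt n)$. The general frequentist guarantee is $\widetilde O(d^{3/2}\sqrt n)$, and it requires inflating the posterior. Abeille, Janz and Pike-Burke (2025), henceforth AJP, showed that no inflation is needed when the action set is fixed, absorbing, smooth and strongly convex. They left open the problem of saying exactly which action sets allow the optimal dependence on $d$.

We solve this problem for Thompson sampling with an arbitrary Gaussian prior that covers the true parameter. The answer depends on one function of the action set, its *doubling profile* $\Lambda$. The profile involves no choice of norm, does not increase under linear maps, and is determined by the planar projections of the set.

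We prove an upper bound in terms of $\Lambda$ for arbitrary sequences of action sets, and a matching lower bound for each individual action set. The lower bound also holds under the standard prior $\mathcal N(0,I)$ if the action set may change. Together, the bounds identify the sets on which Thompson sampling matches optimistic algorithms, and how much inflation is needed on $\ell_q$-balls.

They also correct the accepted picture. AJP state that their theorem covers all $\ell_q$-balls with $1<q<\infty$, but their assumption holds only for $q=2$. We show that the claimed rate is nevertheless true for $q>2$. We show that it is false for $q<4/3$, even in their exact setting.

## 2 Related work

Optimistic algorithms achieve regret $\widetilde O(d\sqrt n)$ for arbitrary action sets (Abbasi-Yadkori et al., 2011), and this cannot be improved in general (Rusmevichientong and Tsitsiklis, 2010). Russo and Van Roy (2014) prove the same rate for the Bayesian regret of Thompson sampling. The frequentist analyses of Agrawal and Goyal (2013) and Abeille and Lazaric (2017) enlarge the perturbations by about $\sqrt d$. Hamidi and Bayati (2020) and Zhang (2022) construct particular instances on which the uninflated algorithm fails.

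The closest work is AJP. Their argument uses curvature to force the design matrix to grow in all directions. Ben Yahmed et al. (2026) analyse LinUCB with arbitrary widths under the same assumption, and Güçlü et al. (2026) treat spherical action sets. Other recent work modifies the sampler (Kitamura et al., 2026; arXiv:2612.40460). We leave the sampler unchanged, and our argument needs no growth of the design matrix.

We borrow several ideas. Charging regret to online prediction errors appears in Foster and Rakhlin (2020) and Zhang (2022), and Lemma 9 is a variant of standard bounds for online least squares (Azoury and Warmuth, 2001; Abbasi-Yadkori et al., 2011). Creating a bias of $\sqrt d$ standard deviations by adaptive sampling goes back to Hamidi and Bayati (2020) and Lattimore (2023). Doubling conditions for convex functions are classical (Caffarelli, 1991; Benoist, 2003).

## 3 Problem setting, notation and basic definitions

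In round $t$, the learner is shown a compact subset $\mathcal X_t$ of the Euclidean unit ball in $\mathbb R^d$. This set may depend on earlier rounds. The learner picks $X_t\in\mathcal X_t$ and observes $Y_t=\langle X_t,\theta_\star\rangle+\varepsilon_t$.

We write $\mathbb E_{t-1}$ for expectation given the earlier rounds and $\mathcal X_t$. The noise $\varepsilon_t$ is $1$-subgaussian given these and the learner's randomisation in round $t$. The support function of a set $\mathcal X$ is $J_{\mathcal X}(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle$, and
$$
r_t=J_{\mathcal X_t}(\theta_\star)-\langle X_t,\theta_\star\rangle,\qquad R_n=\sum_{t\le n}r_t,\qquad \bar R_n=\sum_{t\le n}\mathbb E_{t-1}r_t .
$$
In particular, $\mathbb ER_n=\mathbb E\bar R_n$.

**Priors and posteriors.** Given a prior $\mathcal N(\hat\theta_0,V_0^{-1})$, let
$$
V_t=V_0+\sum_{i\le t}X_iX_i^{\mathsf T},\qquad \hat\theta_t=V_t^{-1}\Big(V_0\hat\theta_0+\sum_{i\le t}Y_iX_i\Big).
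$$
An instance is *admissible* if
$$
V_0\succeq I\qquad\text{and}\qquad \|\theta_\star-\hat\theta_0\|_{V_0}^2\le d,
$$
where $\|a\|_V^2=a^{\mathsf T}Va$. The second condition says that $\theta_\star$ is no further from the prior mean than a typical draw from the prior. The setting of AJP is $\hat\theta_0=0$, $V_0=\lambda I$ and $\|\theta_\star\|\le R$. It is admissible when $\lambda\ge1$ and $\lambda R^2\le d$.

**Confidence widths.** For $\delta\in(0,1)$, put
$$
\Gamma_n=d+\log\frac{\det V_n}{\det V_0},\qquad \beta_n^2=\Gamma_n+4\log(1/\delta).
$$
Then $\Gamma_n\le d\log(e+en)$. The standard guarantee for optimistic algorithms, at a fixed confidence level, is $O(\Gamma_n\sqrt n)$.

**Constants.** The letters $c$ and $C$ denote positive constants that may change from line to line. Throughout, $1/p+1/q=1$.

## 4 The regret of randomised exploration as a function of the action set

### 4.1 The algorithm

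Thompson sampling with inflation $s\ge1$ plays
$$
X_t\in\operatorname*{arg\,max}_{x\in\mathcal X_t}\langle x,\theta_t\rangle,\qquad \theta_t=\hat\theta_{t-1}+sV_{t-1}^{-1/2}\eta_t ,
$$
where the $\eta_t\sim\mathcal N(0,I)$ are independent. For $s=1$ and $\mathcal N(0,1)$ noise, this is exact posterior sampling.

### 4.2 Action sets: the doubling profile

**Definition 1.** The *rise* of $J=J_{\mathcal X}$ over the segment $[\theta-h,\theta+h]$ is
$$
\Delta(\theta,h)=\max\{J(\theta+h),J(\theta-h)\}-J(\theta)\ge0 .
$$
For $b\ge1$, the *doubling profile* $\Lambda_{\mathcal X}(b)$ is the least $L\ge b$ such that
$$
\Delta(\theta,bh)\le L\,\Delta(\theta,h)\qquad\text{for all }\theta,h .
$$
It is infinite if no such $L$ exists.

The profile is nondecreasing and satisfies $\Lambda(ab)\le\Lambda(a)\Lambda(b)$. It does not increase under linear maps, since $J_{A\mathcal X}(\theta)=J_{\mathcal X}(A^{\mathsf T}\theta)$. Any $\theta$ and $h$ lie in a plane, so the profile is the supremum of the profiles of the planar projections of $\mathcal X$.

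**Proposition 2** (Examples).

1. Suppose that $J\ge0$ and that $J^2$ is $m$-strongly convex and $M$-smooth in some norm, as in AJP. Then $\Lambda(b)\le(M/m)b^2$.
2. Suppose that $J(\theta)=\|G\theta\|_{L_p}$ for a linear map $G$ and $1<p<\infty$. Then $\Lambda(b)\le C_pb^{p\vee2}$. The same bound holds for Schatten-$q$ balls.
3. For the $\ell_q$-ball in dimension at least two, $\Lambda(b)\ge b^{p\vee2}$.

The proof is in Appendix B. Part 1 does not apply to $\ell_q$-balls with $q\ne2$. Indeed,
$$
\|e_1+te_2\|_p^2-1\sim(2/p)|t|^p\qquad\text{as }t\to0,
$$
which rules out strong convexity for $p>2$ and smoothness for $p<2$.

### 4.3 Main results and discussion

**Theorem 3** (Upper bound). Suppose that $\Lambda_{\mathcal X_t}\le\Lambda$ for all $t$, for a deterministic function $\Lambda$. For every admissible instance, $s\ge1$ and $n\ge1$, with probability at least $1-3\delta$,
$$
\bar R_n\le Cs\Big\{\Lambda\big(1\vee\beta_n/s\big)+\beta_n\sqrt d\Big\}\Big\{\sqrt n+\log(1/\delta)\sqrt{\log(e+en)}\Big\},
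$$
where $C$ is universal.

Taking $\delta=1/(n+1)$ bounds $\mathbb ER_n$, at an additive cost of $6\|\theta_\star\|$.

We call a compact set *solid* if it lies in $\mathbb R^m$ for some $m\ge2$ and its convex hull has nonempty interior there.

**Theorem 4** (Lower bound). Let $\mathcal X$ be a solid subset of the unit ball of $\mathbb R^m$, regarded as a subset of $\mathbb R^d$ with $d\ge m$. Let the noise be $\mathcal N(0,1)$.

Suppose that $\Lambda_{\mathcal X}(2)\le D$. There are constants $c,b_\star>0$, depending only on $D$, such that for $1\le s\le\sqrt d/b_\star$ and all sufficiently large $n$,
$$
\bar R_n\ge c\,s\,\Lambda_{\mathcal X}(\sqrt d/s)\sqrt n \tag{1}
$$
with probability at least $3/4$ on some admissible instance of each of the following kinds.

- **(a) Fixed action set.** Every $\mathcal X_t$ equals $\mathcal X$, and $\|\theta_\star\|\le1$. The event also includes $\Gamma_n\le d+2$.
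- **(b) Standard prior.** The prior is $\mathcal N(0,I)$ and $\|\theta_\star\|=1$. The action sets are segments $[-v,v]$ during an initial phase, and a single adaptively chosen linear image of $\mathcal X$ afterwards.

Suppose instead that $\Lambda_{\mathcal X}(2)>(2\sqrt d)^k$ for some $k\ge2$, and that $d\ge d_0(k)$. Then the same conclusions hold for $s=1$, with (1) replaced by $\bar R_n\ge c_kd^{k/2-1/4}\sqrt n$.

**Corollary 5** (Characterisation). Let $\mathcal F$ be a family of solid sets. Let $\mathcal K$ consist of all their linear images, in all dimensions, that lie in the unit ball. For $s=1$, the following are equivalent.

1. $\sup_{\mathcal X\in\mathcal F}\Lambda_{\mathcal X}(b)=O(b^2)$.
2. There is a constant $C$ such that $\mathbb P(\bar R_n\le C\Gamma_n\sqrt n)\ge1/2$ for all $d$, all $n$ and all admissible instances with action sets in $\mathcal K$.
3. Statement 2 holds for instances with a fixed action set.

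**Corollary 6** ($\ell_q$-balls). Let $1<q<\infty$, $\gamma=p\vee2$, $d\ge2$ and $1\le s\le\sqrt d$. Let $\mathcal X$ be the $\ell_q^d$-ball, rescaled to fit in the unit ball. Suppose that $n$ exceeds a polynomial in $d$ depending only on $q$. Then the worst-case expected regret over admissible instances with $\|\theta_\star\|\le1$ is
$$
s\big\{(\sqrt d/s)^\gamma+d\big\}\sqrt n,
$$
up to factors depending only on $q$ and powers of $\log n$. In particular:

| Range of $q$ | Regret for $s=1$ | Best $s$ | Regret for the best $s$ |
|---|---|---|---|
| $2\le q<\infty$ | $d\sqrt n$ | $1$ | $d\sqrt n$ |
| $1<q<2$ | $d^{p/2}\sqrt n$ | $d^{1/2-1/p}$ | $d^{3/2-1/p}\sqrt n$ |

The upper bounds also hold for Schatten-$q$ balls, and for adversarially changing linear images of either family.

The last result uses precisely the algorithm and setting of AJP.

**Theorem 7.** Let $1<q<2$ and let $\mathcal X$ be the unit $\ell_q^d$-ball. Take the prior $\mathcal N(0,I/d)$, the parameter $\theta_\star=e_1$ and $\mathcal N(0,1)$ noise. If $d\ge d_0(q)$, then for every $s\ge1$,
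$$
\mathbb ER_n\ge n/2\qquad\text{at}\qquad n=\lfloor d^{1/2+2/q}/\log d\rfloor .
$$

For $q<4/3$ this horizon is polynomially larger than $d^2$. Hence no bound of the form $\widetilde O(d\sqrt n+d^2)$ holds on these balls. The proof is in Appendix F.

**Why the algorithm works.** Suppose that the sampled parameters are pessimistic on average. Then $J$ must climb in the direction leading from the estimate to the truth. The doubling profile forces a fraction of that climb to occur within one posterior standard deviation. So the actions that are actually played reveal the estimation error. They produce prediction errors, and least squares can make only a limited number of those.

**Why it fails.** A large profile means that $J$ has a nearly flat stretch next to a steep one. Geometrically, $\mathcal X$ has a near-corner. An estimate on the flat stretch generates almost identical actions, while the truth may lie $\sqrt d$ standard deviations away on the steep part.

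**On the absorbing assumption.** Appendix C shows that a solid set with $\Lambda(2)<\infty$ has the origin in the interior of its convex hull. AJP expected this assumption to be removable. It cannot be removed once the prior mean is arbitrary.

**Scope.** The converse uses either the freedom to choose the prior or the freedom to change the action set. For a fixed action set and a centred isotropic prior, our condition is sufficient, but we do not prove that it is necessary.

## 5 Proof of main results

We prove Theorem 3 in Sections 5.1 and 5.2, and Theorem 4 in Sections 5.3 and 5.4. Write
$$
g_t=\langle X_t,\hat\theta_{t-1}-\theta_\star\rangle,\qquad w_t=\|X_t\|^2_{V_{t-1}^{-1}}\le1,\qquad Z_t=\|\hat\theta_t-\theta_\star\|_{V_t}^2 .
$$

### 5.1 Regret decomposition and reduction to one dimension

With $J=J_{\mathcal X_t}$, the identity $J(\theta_t)=\langle X_t,\theta_t\rangle$ gives
$$
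\mathbb E_{t-1}r_t=\big[J(\theta_\star)-\mathbb E_{t-1}J(\theta_t)\big]+\mathbb E_{t-1}\langle X_t,\theta_t-\hat\theta_{t-1}\rangle+\mathbb E_{t-1}g_t . \tag{2}
$$
By Cauchy–Schwarz, the middle term is at most $s\sqrt{d\,\mathbb E_{t-1}w_t}$. The next lemma controls the first term.

**Lemma 8.** For every $B\ge1\vee\sqrt{Z_{t-1}}/s$,
$$
J(\theta_\star)-\mathbb E_{t-1}J(\theta_t)\le\frac{5\Lambda(B)}B\,\mathbb E_{t-1}|g_t| .
$$

*Proof.* Let $b=\sqrt{Z_{t-1}}/s$. If $b=0$, the claim follows from Jensen's inequality. Otherwise, put $h=(\theta_\star-\hat\theta_{t-1})/b$. Splitting $\eta_t$ along the unit vector $V_{t-1}^{1/2}h/s$ gives
$$
\theta_t=\hat\theta_{t-1}+\zeta+\xi h,
$$
where $\xi\sim\mathcal N(0,1)$ and $\zeta$ is centred and independent of $\xi$.

Consider the convex function $f(y)=J(\hat\theta_{t-1}+\zeta+yh)$. Jensen's inequality, applied in $\zeta$ and in $\xi$ respectively, gives
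$$
J(\theta_\star)\le\mathbb E_{t-1}f(b),\qquad \mathbb E_{t-1}f(0)\le\mathbb E_{t-1}J(\theta_t).
$$
For each $\zeta$, convexity and Definition 1 give
$$
f(b)-f(0)\le\frac bB\big(f(B)-f(0)\big)\le\frac{b\Lambda(B)}B\int_{-1}^1|f'|\le\frac{5\Lambda(B)}B\,\mathbb E_\xi|bf'(\xi)| .
$$
The last step holds because the Gaussian density exceeds $1/5$ on $[-1,1]$. Finally, $bf'(\xi)=b\langle X_t,h\rangle=-g_t$ almost surely. ∎

### 5.2 Summing the prediction errors

**Lemma 9.** For an admissible instance, with probability at least $1-\delta$, for all $n$,
$$
Z_n+\tfrac13\sum_{t\le n}g_t^2\le\beta_n^2 .
$$

The proof is in Appendix A.

*Proof of Theorem 3.* Work on the event of Lemma 9 and take $B=1\vee\beta_n/s$. This choice is allowed in every round $t\le n$, because Lemma 8 holds simultaneously for all $B$. Since $\Lambda(B)\ge B$, equation (2) gives
$$
\bar R_n\le\frac{6\Lambda(B)}B\sum_{t\le n}\mathbb E_{t-1}|g_t|+s\Big(dn\sum_{t\le n}\mathbb E_{t-1}w_t\Big)^{1/2}.
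$$

Let $\bar\beta=\beta_0\sqrt{\log(e+en)}$, a deterministic upper bound on $\beta_n$. Apply Lemma 12 to $|g_t|\mathbf 1\{Z_{t-1}\le\bar\beta^2\}\in[0,\bar\beta]$ and to $w_t\in[0,1]$. Except on a further event of probability $2\delta$,
$$
\sum_{t\le n}\mathbb E_{t-1}|g_t|\le2\beta_n\sqrt{3n}+2\bar\beta\log(1/\delta),\qquad \sum_{t\le n}\mathbb E_{t-1}w_t\le4\beta_n^2 .
$$
The second bound uses $\sum w_t\le2\sum\log(1+w_t)=2\log(\det V_n/\det V_0)$. The theorem follows from $\beta_0\le\beta_n\le sB$. ∎

### 5.3 Trapping the estimate on a flat segment

For linearly independent $\theta,h$ and $\omega>0$, write
$$
\varphi(y)=\big(J(\theta+yh)-J(\theta)\big)/\omega .
$$

**Lemma 10.** Let $\mathcal X$ be solid and $b\ge2$. In each of the following cases, there are $\theta,h,\omega$ with
$$
\varphi(b)\ge b^2/2\qquad\text{and}\qquad |\varphi(y)|+|\varphi'(y)|\le C(1+|y|)^k .
$$

- **Case I: $\Lambda(2)\le D$.** Here $k=\log_2D$ and $C=C(D)$. Given any $c_0\in(0,1)$, we can also arrange that
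$$
J(\theta)=1,\qquad\omega\le c_0/b,\qquad\varphi\ge0,\qquad\varphi(b)\ge c(D,c_0)\Lambda(b).
$$
Moreover, $\operatorname{sign}(y)\varphi'(y)\ge1/(2D^2)$ for $|y|\ge1$, and $J(\pm\theta),J(\pm h)\le C$.
- **Case II: $\Lambda(2)>(2b)^k$ with $k\ge2$.** Here $C=C(k)$ and $\varphi(b)=b^k$.

The proof is in Appendix C. Given such a segment and numbers $\rho,\tau>0$, define a linear map on $\mathbb R^2$ by
$$
La=\omega^{-1}\sqrt{\tau/n}\,(\rho a_1\theta+a_2h).
$$
The *planar problem* has action set $L^{\mathsf T}\mathcal X$, prior $\mathcal N((1/\rho,0),I)$, true parameter $(1/\rho,0)+z^\star$, $1$-subgaussian noise and $s=1$.

**Lemma 11.** In Case I, there are $A\ge1$ and $\tau,b_0>0$, depending only on $D$, such that the following holds with $\rho_0=\omega$ whenever $c_0$ is sufficiently small in terms of $D$. In Case II, it holds with $A=1$, $\tau=c_k/b$, $b_0=b_0(k)$ and every sufficiently small $\rho_0$.

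If $b\ge b_0$, $n\ge A^2b^2$, $\rho\in[\rho_0/2,2\rho_0]$ and
$$
z^\star\in[-2Ab,-Ab]\times[b,2b],
$$
then with probability at least $0.9$ the planar problem has
$$
\bar R_n\ge\tfrac14\varphi(b)\sqrt{\tau n}\qquad\text{and}\qquad\det V_n\le e .
$$

The proof is in Appendix D. The first coordinate of $z^\star$ is what holds the estimate in place. It makes every reward lower than predicted. Least squares blames whichever way the actions currently lean, and this pushes the estimate back to the flat stretch.

### 5.4 Putting everything together

*Proof of Theorem 4.* Dividing rewards and parameters by $s$ reduces the algorithm to $s=1$. It keeps the noise $1$-subgaussian and divides the regret by $s$. Define $b$ by
$$
\tfrac32b\sqrt{A^2+1}=\sqrt{d/2}\,/s,
$$
and take the segment given by Lemma 10. In Case I, $\Lambda(\sqrt d/s)\le\Lambda(3A)\Lambda(b)\le C\varphi(b)$. In Case II, $\varphi(b)\sqrt\tau=\sqrt{c_k}\,b^{k-1/2}$. It therefore suffices to realise the planar problem.

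**(a)** Take $\rho=\rho_0$ and $z^\star=\frac32b(-A,1)$. Give the original problem the prior mean $sL(1/\rho,0)$, the prior covariance $LL^{\mathsf T}$ and the true parameter $sL((1/\rho,0)+z^\star)$. This is the planar problem. The truth is at prior distance $s\|z^\star\|\le\sqrt d$ from the mean. For large $n$, we also have $LL^{\mathsf T}\preceq I$ and $\|\theta_\star\|\le1$.

To make the prior nonsingular, give the directions orthogonal to the range of $L$ a variance $v>0$. Let $v\downarrow0$, keeping $n$, the perturbations and the noise fixed. In the limit, $L^{\mathsf T}X_t$ is almost surely unique, and the posterior update depends on $X_t$ only through this vector. By induction on $t$, the posteriors converge almost surely. Hence so do $\bar R_n$ and $\Gamma_n=d+\sum_t\log(1+w_t)$. A sufficiently small $v$ proves (a).

**(b)** Let $\theta_\star$ be a unit vector in the plane spanned by $e_1,e_2$. Offering $[-v,v]$ has the same effect on the posterior as forcing the action $v$. For an integer $N\ge d$, put $P=N(N+1)/(2N+1)$ and force the following actions.

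1. Play each of $e_3,\dots,e_d$ exactly $N$ times. Let $\nu$ be the resulting posterior mean. Then $\sqrt N\|\nu\|=\sqrt d+O(1)$ in probability.
2. Play $(e_1+\nu/\|\nu\|)/\sqrt2$ exactly $2N$ times.
3. Play $\sqrt{P/N}\,e_2$ exactly $N$ times.

After integrating out coordinates $3,\dots,d$, step 2 amounts to one observation of the first coordinate with precision $P$. The value of that observation is $\theta_{\star,1}-\|\nu\|+\mathcal N(0,1/N)$. So the marginal posterior on the plane has precision $(P+1)I$.

Scale the plane by $\sqrt{P+1}/s$. The samples then have covariance $I$, and the truth $a^\star$ and the estimate $\hat a$ satisfy
$$
a^\star-\hat a=\frac{\sqrt{d/2}}s\,e_1+O(1)\qquad\text{in probability},
$$
with universal constants.

Choose the direction of $\theta_\star$ so that the leading term has coordinates $\frac32b(-A,1)$ in an orthonormal frame whose first vector is $\theta_\star$. Choose $N$ so that $\|a^\star\|$ is within ten per cent of $1/\rho_0$. We may assume $\rho_0\le c_0/b$ in both cases, and then $N\ge d$ when $c_0$ is small.

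Now set $\rho=1/\|\hat a\|$, and rotate the frame so that its first vector points along $\hat a$. The angle of rotation is $O(Ac_0)$. The coordinates of $z^\star=a^\star-\hat a$ thus differ from $\frac32b(-A,1)$ by $O(A^2c_0b)+O(1)$. For small $c_0$ and large $b_\star$, the conditions of Lemma 11 hold with probability at least $0.9$.

For the remaining $n-(d+1)N\ge n/2$ rounds, offer $\sqrt{P+1}\,L^{\mathsf T}\mathcal X$ in this frame, with $L$ defined for the remaining horizon. This set lies in the unit ball when $n$ is large. Only the marginal posterior on the plane matters from now on, so these rounds form the planar problem. ∎

*Proof of Corollary 5.* Theorem 3 with $\delta=1/6$ shows that 1 implies 2, and 2 trivially implies 3.

Assume 3, and apply Theorem 4(a) to the planar projections of members of $\mathcal F$, rescaled into the unit ball. Events of probability $1/2$ and $3/4$ must intersect. If $\Lambda(2)$ were unbounded over these projections, then taking $k=3$ would give $c\,d^{5/4}\le C(d+2)$ for all large $d$, which is false. So $\Lambda(2)$ is bounded. Equation (1) then gives $c\Lambda(\sqrt d)\le C(d+2)$ for all large $d$, uniformly over the projections. Monotonicity of $\Lambda$ gives 1. ∎

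*Proof of Corollary 6.* The upper bound follows from Theorem 3 and Proposition 2. The term $s(\sqrt d/s)^\gamma$ in the lower bound follows from Theorem 4(a), and it is dominated by $sd$ when $s>\sqrt d/b_\star$. The term $sd$ follows from Lemma 13 in Appendix E, applied at a multiple of $(1,\dots,1)$.

The required horizons are polynomial. For $q<2$, Lemma 10 holds with $\theta=e_1$ and $h=e_2/b$. For $q\ge2$, it holds with $\theta,h$ a common multiple of $e_1+e_2$ and $(e_1-e_2)/b$. In both cases $\omega\asymp b^{-\gamma}$. The neighbourhood in Lemma 13 also has radius polynomial in $1/d$. ∎

## 6 Conclusion

The doubling profile determines the worst-case regret of Gaussian Thompson sampling over priors that cover the truth. Quadratic growth of the profile is necessary and sufficient for the algorithm to match optimism. Two-sided curvature, as assumed by AJP, is one way to obtain this growth, and the $\ell_q$-balls with $q>2$ show that it is not the only way.

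Our results do not give the exact rate for a fixed action set under the single prior $\mathcal N(0,I)$. That question remains open even for $\ell_q$-balls with $q<2$.

## Appendix A. Some standard results

**Lemma 12.** Let $\alpha_t\in[0,H]$ be adapted. Each of the following holds for all $n$ with probability at least $1-\delta$:
$$
\sum_{t\le n}\mathbb E_{t-1}\alpha_t\le2\sum_{t\le n}\alpha_t+2H\log(1/\delta),\qquad
\sum_{t\le n}\alpha_t\le2\sum_{t\le n}\mathbb E_{t-1}\alpha_t+H\log(1/\delta).
$$

*Proof.* We may take $H=1$. By convexity, $\mathbb E_{t-1}e^{\pm\alpha_t}\le\exp\{(e^{\pm1}-1)\mathbb E_{t-1}\alpha_t\}$. Apply Ville's inequality to the two resulting supermartingales. ∎

*Proof of Lemma 9.* The Sherman–Morrison formula gives
$$
Z_t-Z_{t-1}=\frac{w_t\varepsilon_t^2+2g_t\varepsilon_t-g_t^2}{1+w_t}.
$$
For $1$-subgaussian $\varepsilon$ and $a\in[0,1)$, write $e^{a\varepsilon^2/2}=\mathbb E_\xi e^{\sqrt a\,\xi\varepsilon}$ with $\xi\sim\mathcal N(0,1)$. This yields
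$$
\mathbb Ee^{a\varepsilon^2/2+v\varepsilon}\le(1-a)^{-1/2}e^{v^2/(2(1-a))}.
$$
Take $a=w_t/(2+2w_t)$ and $v=g_t/(2+2w_t)$. Conditionally on the past and on $X_t$, the expectation of $e^{(Z_t-Z_{t-1})/4}$ is then at most
$$
\Big(\frac{1+w_t}{1+w_t/2}\Big)^{1/2}\exp\Big\{-\frac{g_t^2}{4(2+w_t)}\Big\}\le(1+w_t)^{1/4}e^{-g_t^2/12}.
$$
Hence $\exp\big\{\frac14\big(Z_n+\frac13\sum_{t\le n}g_t^2-\log(\det V_n/\det V_0)\big)\big\}$ is a supermartingale. Ville's inequality and $Z_0\le d$ finish the proof. ∎

## Appendix B. Profiles of the examples (Proposition 2)

Let $J\ge0$, and suppose that $Q=J^r$ is differentiable for some $r>1$. Write
$$
D_Q(h)=Q(\theta+h)-Q(\theta)-\langle\nabla Q(\theta),h\rangle .
$$
Suppose that some $L\ge b$ satisfies
$$
\max_\pm D_Q(\pm bh)\le L\min_\pm D_Q(\pm h)\qquad\text{for all }\theta,h. \tag{3}
$$
Then the rise $\Delta_Q$ of $Q$ satisfies
$$
\Delta_Q(\theta,bh)\le b|\langle\nabla Q(\theta),h\rangle|+L\min_\pm D_Q(\pm h)\le L\Delta_Q(\theta,h).
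$$
The rise of $J$ equals $\psi(\Delta_Q)$, where $\psi(t)=(Q(\theta)+t)^{1/r}-J(\theta)$. This function is increasing and concave with $\psi(0)=0$, so $\psi(Lt)\le L\psi(t)$. Thus (3) implies $\Lambda(b)\le L$.

For part 1, take $r=2$. The assumption places $D_Q(h)$ between $\frac m2\|h\|_*^2$ and $\frac M2\|h\|_*^2$, so (3) holds with $L=(M/m)b^2$.

For part 2, take $r=p$ and integrate the scalar estimate
$$
|a+t|^p-|a|^p-p\operatorname{sign}(a)|a|^{p-1}t\asymp_pt^2(|a|+|t|)^{p-2}.
$$
This gives (3) with $L=C_pb^{p\vee2}$. Heinävaara (2025) proves that every two-dimensional real subspace of the Schatten-$p$ class is isometric to a subspace of $L_p$. The profile depends only on two-dimensional subspaces, so the bound extends to Schatten balls.

For part 3, let $t\to0$ with $(\theta,h)=(e_1,te_2)$ and with $(\theta,h)=(e_1+e_2,t(e_1-e_2))$. The ratios of the rises tend to $b^p$ and $b^2$ respectively. ∎

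## Appendix C. Finding a flat segment (Lemma 10)

**Case I: positivity.** We have $\Delta(\theta,\theta)=|J(\theta)|$ and $\Delta(\theta,2\theta)\ge J(-\theta)-J(\theta)$. Therefore
$$
J(-\theta)\le(D+1)|J(\theta)|. \tag{4}
$$
Since $\mathcal X$ is solid, $J(\theta)+J(-\theta)>0$ for $\theta\ne0$. By (4), $J$ has no zero on the unit sphere. The sphere is connected and $J$ is positive somewhere on it, so $J>0$ away from the origin. For $J(\theta)=1$, subadditivity and (4) also give
$$
J(\pm h)\le D+2+\Delta(\theta,h). \tag{5}
$$

Call $(\theta,h)$ *tangent* if $h\ne0$, $J(\theta)=1$ and $J(\theta+yh)\ge1$ for all $y$. Such vectors are linearly independent. They also satisfy $\Delta(\theta,h)>0$, by doubling and because $J$ is unbounded on the line. We seek a tangent pair such that $\omega=\Delta(\theta,h)$ satisfies
$$
\omega\le c_0/b,\qquad\Delta(\theta,bh)\ge\omega\max\{b^2/2,\ c\Lambda(b)\}. \tag{6}
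$$
Let $C_1$ be sufficiently large in terms of $D$ and $c_0$.

**Suppose first that $\Lambda(b)>C_1b^2$.** Choose $\theta,h$ with $\Delta:=\Delta(\theta,h)>0$ and $\Delta(\theta,bh)\ge\Lambda(b)\Delta/2$. Then $\theta\ne0$, since the ratio equals $b$ at $\theta=0$, and we scale so that $J(\theta)=1$. By (5),
$$
\Delta(\theta,bh)\le b\max_\pm J(\pm h)\le b(D+2+\Delta),
$$
which gives $\Delta\le4(D+2)/(C_1b)$.

Let $x\in\mathcal X$ maximise $\langle\cdot,\theta\rangle$, and put $h'=h-\langle x,h\rangle\theta$. Then $J(\theta+yh')\ge\langle x,\theta\rangle=1$ for all $y$. Since $|\langle x,h\rangle|\le\Delta$, inequality (4) gives
$$
|J(\theta+yh)-J(\theta+yh')|\le(D+1)|y|\Delta .
$$
Thus $\Delta(\theta,h')\le(D+2)\Delta$ and $\Delta(\theta,bh')\ge\Lambda(b)\Delta/4$. So $(\theta,h')$ is tangent and satisfies (6).

**Suppose next that $\Lambda(b)\le C_1b^2$.** By Alexandrov's theorem, $J$ is twice differentiable at some $\theta$ with $J(\theta)=1$. Take a nonzero $h$ orthogonal to $\nabla J(\theta)$. Then $(\theta,h)$ is tangent, and $F(r)=\Delta(\theta,rh)$ is positive and $O(r^2)$.

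If $F(br)\le b^2F(r)/2$ held for all small $r$, iteration would make $F(r)/r^2$ unbounded as $r\to0$. So $F(br)>b^2F(r)/2$ for arbitrarily small $r$. For small such $r$, the pair $(\theta,rh)$ satisfies (6).

**The remaining properties.** Choose the sign of $h$ so that $\omega\varphi(b)=\Delta(\theta,bh)$. Submultiplicativity gives $0\le\varphi(y)\le D(1\vee|y|)^k$, and convexity then bounds $\varphi'$.

Dilating the segment $[0,1]$ by three about its midpoint gives
$$
\varphi(-1)-\varphi(1/2)\le D^2\varphi(1).
$$
So $\varphi(-1)\le2D^2\varphi(1)$, and the same holds with the signs reversed. Since $\max_\pm\varphi(\pm1)=1$, both values are at least $1/(2D^2)$. Convexity gives the lower bound on $\operatorname{sign}(y)\varphi'(y)$. The bounds on $J(\pm\theta)$ and $J(\pm h)$ are (4) and (5).

**Case II.** Choose $\theta,h$ such that $F(r)=\Delta(\theta,rh)$ satisfies $F(2)>(2b)^kF(1)$. This is an open condition, so we may take $\theta,h$ linearly independent.

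The function $F$ is continuous and $O(r)$. Hence $F(r)/r^k$ attains its maximum over $r\ge1/b$ at some $r_\star$. For $1/b\le r\le1$,
$$
F(r)/r^k\le b^kF(1)<F(2)/2^k,
$$
so $r_\star>1$.

Replace $h$ by $\pm r_\star h/b$ and put $\omega=F(r_\star)/b^k$. For the appropriate sign, $\varphi(b)=b^k$. Maximality of $r_\star$ gives $\varphi(y)\le(1\vee|y|)^k$. Convexity gives $\varphi(y)\ge-\varphi(-y)$ and the bound on $\varphi'$. ∎

## Appendix D. The planar problem (Lemma 11)

Let $z$ be the current estimate minus $(1/\rho,0)$, and let $V$ be the current precision matrix. Initially $z=0$ and $V=I$. An action $X\in\mathcal X$ has feature vector $\sqrt{\tau/n}\,u$, where
$$
u=\big(\rho\langle X,\theta\rangle,\langle X,h\rangle\big)/\omega .
$$
Call the state *good* if
$$
|z_1|\le Ab/2,\qquad|z_2|\le y_0+1,\qquad\operatorname{tr}(V-I)\le\sqrt\tau .
$$
We choose the constants in the order $y_0$, $A$, $\tau$, $c_0$, $b_0$, and ensure that $\tau\le1$ and $\rho Ab\le1/4$. In Case II we take $y_0=1$. Constants in this appendix depend only on $D$ in Case I, and only on $k$ in Case II.

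**Step 1: actions in a good state.** The shifted sample $\tilde z$ has law $\mathcal N(z,V^{-1})$, with $V^{-1}\preceq I$. So the event $G=\{|\rho\tilde z_1|\le1/2\}$ fails with probability at most $2e^{-1/(16\rho^2)}$.

On $G$, the action maximises $\langle\cdot,\theta+yh\rangle$, where $y=\tilde z_2/(1+\rho\tilde z_1)$. Almost surely on $G$,
$$
u_2=\varphi'(y),\qquad u_1=\rho J(\theta)/\omega+\rho\big(\varphi(y)-y\varphi'(y)\big).
$$
Off $G$, we have $\|u\|\le C/\omega$ in Case I, and $\|u\|$ is bounded independently of $\rho\le1$ in Case II. So the complement of $G$ contributes negligibly to the first four moments when $\rho_0$ is small. The polynomial bounds on $\varphi$ then give
$$
\mathbb E\|u\|^4\le C. \tag{7}
$$

In Case I, we claim that for a suitable $y_0$,
$$
\operatorname{sign}(z_2)\,\mathbb E[u_1u_2]\ge\frac1{16D^2}\qquad\text{in every good state with }|z_2|\ge y_0. \tag{8}
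$$
Suppose that $z_2\ge y_0$. On $G$, the quantity $\varphi'(y)$ is at least $1/(2D^2)$ when $\tilde z_2\ge3/2$, and nonnegative when $\tilde z_2\ge0$. Otherwise it is at least $-C(1+|\tilde z_2|)^k$. Gaussian tails give $\mathbb E[u_2\mathbf 1_G]\ge1/(4D^2)$ for large $y_0$ and small $\rho$. Since $J(\theta)=1$ and $\rho/\omega\ge1/2$, we obtain $\mathbb E[u_1u_2]\ge1/(8D^2)-C\rho$. This proves (8) for $z_2\ge y_0$, and the other sign is symmetric.

**Step 2: one update.** Let $V_+=V+(\tau/n)uu^{\mathsf T}$. The increment of $z$ is
$$
V_+^{-1}\Big(\sqrt{\tau/n}\;\varepsilon\,u+\frac\tau n\,u\,\langle u,z^\star-z\rangle\Big).
$$
In a good state, $\|z^\star-z\|\le6Ab$ and $\|V_+^{-1}-I\|\le\sqrt\tau(1+\|u\|^2)$. By (7), the conditional mean of the increment is
$$
\frac\tau n\Big(\mathbb E[uu^{\mathsf T}](z^\star-z)+O(\sqrt\tau Ab)\Big). \tag{9}
$$
Its norm is at most $C\tau Ab/n$. Since $n\ge A^2b^2$, the conditional second moment of the increment is at most $C\tau/n$.

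In Case I, we have $z_1^\star-z_1\le-Ab/2$ and $|z_2^\star-z_2|\le3b$. If $|z_2|\ge y_0$, then by (8), the second coordinate of (9) multiplied by $\operatorname{sign}(z_2)$ is at most
$$
\frac{\tau b}n\Big(-\frac A{32D^2}+C+C\sqrt\tau A\Big).
$$
Choose $A$ large and then $\tau$ small, so that this is negative.

**Step 3: the state stays good.** Stop the process at the first state that is not good. By Doob's and Markov's inequalities, with probability at least $1-C\sqrt\tau\ge0.9$, two things hold up to round $n$. The martingale part of $z$ has norm at most $1/8$, and $\operatorname{tr}(V-I)\le\sqrt\tau$.

On this event, $|z_1|\le C\tau Ab+1/8<Ab/2$. In Case II, also $|z_2|\le C\tau b+1/8<1$.

In Case I, consider the last time at which $z_2\le y_0$. The next drift term is at most $1/4$, and all later drift terms are negative. The martingale part changes by at most $1/4$. Hence $z_2\le y_0+1/2$, and likewise $z_2\ge-y_0-1/2$.

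So the process is never stopped, and $\det V_n\le e^{\operatorname{tr}(V_n-I)}\le e$.

**Step 4: regret.** The image under $L$ of the true parameter is
$$
\omega^{-1}\sqrt{\tau/n}\,(1+\rho z_1^\star)(\theta+y^\star h),\qquad y^\star=\frac{z_2^\star}{1+\rho z_1^\star}\in[b,4b].
$$
Here $1+\rho z_1^\star\ge1/2$. Since $r_t\ge0$ and $\langle X,\theta\rangle\le J(\theta)$,
$$
r_t\ge\tfrac12\sqrt{\tau/n}\,\big(\varphi(y^\star)-y^\star u_2\big).
$$
Convexity gives $\varphi(y^\star)\ge\varphi(b)\ge b^2/2$. By (7), in a good state,
$$
\mathbb E_{t-1}r_t\ge\tfrac12\sqrt{\tau/n}\,\big(\varphi(b)-Cb\big)\ge\tfrac14\sqrt{\tau/n}\,\varphi(b)
$$
once $b\ge b_0$. Summing over the $n$ rounds completes the proof. ∎

## Appendix E. The cost of inflation

**Lemma 13.** Let $d\ge2$. Suppose that $J$ is twice continuously differentiable near a unit vector $\theta^\circ$, with $J(\theta^\circ)>0$ and Hessian of rank $d-1$. For all large $n$, some admissible instance with $\theta_\star=\theta^\circ$ has
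$$
\mathbb ER_n\ge s(d-1)\sqrt n/7 .
$$

*Proof.* Change coordinates linearly so that $\theta^\circ=e_1$, the gradient at $e_1$ is parallel to $e_1$, and the Hessian is the projection $\Pi$ onto $e_1^\perp$. By homogeneity and Taylor's theorem, there is a neighbourhood $U$ of $e_1$ such that
$$
r_t\ge\tfrac14\max\{\|\Pi\theta_t\|^2,\|\Pi X_t\|^2\}\qquad\text{whenever }\theta_t\in U.
$$
Take $\hat\theta_0=\theta_\star=e_1$ and $V_0=s\sqrt n\,I$. This is admissible in the original coordinates when $n$ is large.

We have $\|\theta_t-e_1\|\le(\sqrt{Z_{t-1}}+s\|\eta_t\|)/(s\sqrt n)^{1/2}$. Lemma 9, which holds for every $\delta$, gives $\sqrt{Z_{t-1}}$ subgaussian tails beyond $O(\sqrt{d\log n})$. So the event $\{\theta_t\notin U\}$ contributes $o(1/n)$ to each expectation below.

Put $m=s(d-1)\sqrt n$. Then $\mathbb E\operatorname{tr}(\Pi V_t\Pi)\le m+4\mathbb ER_n+o(1)$ for $t\le n$. Moreover,
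$$
\mathbb E_{t-1}\|\Pi\theta_t\|^2\ge s^2\operatorname{tr}(\Pi V_{t-1}^{-1}\Pi)\ge\frac{s^2(d-1)^2}{\operatorname{tr}(\Pi V_{t-1}\Pi)} .
$$
Jensen's inequality and summation over $t$ give $4\mathbb ER_n(m+4\mathbb ER_n)\ge(1-o(1))m^2$. The claim follows because $(\sqrt5-1)/8>1/7$. ∎

## Appendix F. The $\ell_q$-ball under a centred prior (Theorem 7)

Constants in this appendix depend only on $q$. After any number of rounds, define
$$
H=\frac1d\sum_tX_tX_t^{\mathsf T},\qquad S=\frac1{\sqrt d}\sum_t\varepsilon_tX_t,\qquad z=\sqrt d\,\hat\theta .
$$
The normal equations read
$$
(I+H)z=S+\sqrt d\,He_1. \tag{10}
$$
The next action satisfies $|X_i|=(|\tilde z_i|/\|\tilde z\|_p)^{p-1}$, where $\tilde z\sim\mathcal N(z,s^2(I+H)^{-1})$. Call the state *good* if $\|z\|_\infty\le1$ and $\max_iH_{ii}\le1/2$.

In a good state, at least $d/2$ eigenvalues of $H$ are at most $1$. Anderson's inequality and a $\chi^2$ tail bound show that $\|\tilde z\|^2\ge s^2d/8$ with probability at least $1-e^{-cd}$. On this event,
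$$
\|\tilde z\|_p\ge d^{1/p-1/2}\|\tilde z\|\ge sd^{1/p}/3 .
$$
Also $\mathbb E|\tilde z_i|^{2(p-1)}\le Cs^{2(p-1)}$ and $|X_i|\le1$. So in a good state,
$$
\mathbb EX_i^2\le Cd^{-2/q}\qquad\text{for every }i. \tag{11}
$$

Stop the process at the first state that is not good, or at round $n$. Apply (11), Lemma 12, the subgaussian maximal inequality and a union bound over $i$. With probability $1-O(1/d)$, up to and including the stopping time,
$$
\max_iH_{ii}\le a:=\frac C{\sqrt d\log d},\qquad\|S\|_\infty\le3\sqrt{a\log d}.
$$
On this event, (10) and $H(I+H)^{-1}H\preceq H$ give
$$
\|z\|_{I+H}\le\|S\|+\sqrt{dH_{11}}\le4\sqrt{da\log d}.
$$
Use (10) once more, with $|H_{i1}|\le a$ and $|(Hz)_i|\le\sqrt a\,\|z\|_{I+H}$. This gives
$$
|z_i|\le3\sqrt{a\log d}+\sqrt d\,a+4a\sqrt{d\log d}=O\big((\log d)^{-1/2}\big).
$$

For large $d$, the state therefore stays good through round $n$ with probability $1-O(1/d)$. In a good state, (11) gives $\mathbb E_{t-1}r_t=1-\mathbb E_{t-1}X_{t,1}\ge1-Cd^{-1/q}$. Hence $\mathbb ER_n\ge n/2$. ∎
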